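\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\bs}{\boldsymbol}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zm}{\widetilde{Z}^{(m)}}

\title{Functional breakdown of trimmed neural network training:\\
a proof in two inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Okuno and Yagishita showed that a neural network trained on $n$ samples with the $h$-trimmed loss and higher-order variation regularization (HOVR) has functional breakdown point at least $(n-h+1)/n$. We derive this theorem, for arbitrary regression models, from two inequalities: (1) the penalty of the trained model is at most the optimal training loss, and (2) adding samples cannot increase the optimal training loss. The proof chooses no reference parameter and estimates no residual, and the bound it gives cannot be improved by a universal factor. The original proof is already short, and the idea behind (2) is known from linear regression, so the simplification is a modest one. For completeness, we also prove their convergence theorem, by a condensed form of the standard argument.
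\end{abstract}

\section{Introduction}

The trimmed loss \citep{rousseeuw} protects a regression model from outliers by keeping only the $h$ smallest of its $n$ squared residuals. A neural network can defeat this protection: if it bends enough to pass through an outlier, the residual there is small and is not trimmed. \citet{okuno} therefore add a penalty on the higher-order variation (HOV) of the network. Their main robustness result (their Theorem~3) states that the HOV of the trained network stays bounded when up to $n-h$ samples are replaced arbitrarily.

Their proof follows \citet{alfons}. It fixes a reference parameter, bounds the contaminated loss at that parameter in terms of the clean residuals, and compares the estimator with it. In this note, we observe that the reference parameter and the estimate can both be dropped. Write $\cL^*$ for the optimal training loss, regarded as a function of the dataset. Then
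\[
\text{penalty of the trained model}
\;\le\; \cL^*(\text{contaminated dataset})
\;\le\; \cL^*(\text{its unreplaced samples}),
\]
and the right-hand side takes only finitely many values. This is the whole argument.

\subsection{Related works}

We review the origins of the arguments for breakdown and for convergence in turn.

\subsubsection*{Works related to the breakdown point}

The finite-sample breakdown point is due to \citet{donoho}. Versions for nonlinear regression were proposed by \citet{stromberg} and \citet{sakata}, and neural networks are studied under other definitions by \citet{werner} and \citet{ghosh}. \citet{vandev} give a general technique for trimmed estimators, based on compactness conditions on subsamples. For sparse least trimmed squares, \citet{alfons} bound the objective at the zero vector through the largest clean response, and then find a radius beyond which every parameter does worse.

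The works closest to our proof are \citet{bertsimas}, on least quantile regression, and \citet{thompson}, on robust subset selection. They determine the breakdown point of the \emph{optimal objective value} in linear models, and we credit them with the idea of comparing that value with the value on a clean subsample. Our addition is the remark that for HOVR this already controls the \emph{estimator}, because the quantity that defines functional breakdown is itself a term of the objective. No result of these papers is used below.

\subsubsection*{Works related to the convergence analysis}

The convergence proof of \citet{okuno} linearizes a convex term, as in the difference-of-convex algorithm \citep{tao}, and then follows \citet{ghadimi} and \citet{bottou}. We have not found an essentially simpler route, and we claim no new idea for that proof.

\section{Functional Breakdown via Monotonicity}

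Sections~\ref{subsec:loss} and~\ref{subsec:FBP} fix the setting, Section~\ref{subsec:main} states the theorem, and Section~\ref{subsec:comparison} compares the two proofs.

\subsection{Regularized trimmed loss}
\label{subsec:loss}

Let $\Omega\subset\R^J$ be a compact box, and let $f_\theta:\Omega\to\R$, $\theta\in\Theta\neq\emptyset$, be any family of sufficiently smooth functions, such as a multi-layer perceptron. For an integer $k\ge0$, an exponent $q>0$, and weights $w_{\bs i}\ge0$ summing to one, the HOV is
\[
C_{k,q}(f_\theta)=\sum_{\bs i=(i_1,\ldots,i_k)} w_{\bs i}\int_\Omega
\left|\frac{\partial^k f_\theta(x)}{\partial x_{i_1}\cdots\partial x_{i_k}}\right|^q\mathrm{d}x .
\]
We use only that it is finite and nonnegative.

Fix integers $1\le h\le n$ and a constant $\lambda>0$. For a real vector $a$ with at least $h$ entries, put
\[
T_h(a)=\frac1n\times\bigl(\text{the sum of the $h$ smallest of the numbers $a_i^2$}\bigr).
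\]
The factor $1/n$ stays fixed whatever the length of $a$. A dataset is a finite list of samples $(x,y)$, with repetitions allowed, and $S\subset Z$ means that $S$ is a sublist of $Z$. For a dataset $S$ with at least $h$ samples, let $r(\theta;S)=(y-f_\theta(x))_{(x,y)\in S}$, and define
\[
\cL(\theta;S)=\frac12T_h(r(\theta;S))+\lambda C_{k,q}(f_\theta),
\qquad
\cL^*(S)=\inf_{\theta\in\Theta}\cL(\theta;S)\in[0,\infty).
\]
For $|S|=n$, the function $\cL(\,\cdot\,;S)$ is the training objective of \citet{okuno}. As they do, we assume that it has a minimizer, and we let $\hat\theta(S)$ be any one. For smaller datasets the infimum need not be attained.

\subsection{Functional breakdown point}
\label{subsec:FBP}

Let $Z$ be a dataset of size $n$, and let $\Zm$ range over the datasets obtained from it by replacing $m$ samples arbitrarily, in both covariate and response.

\begin{definition}[\citealp{okuno}]
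With the convention $\min\emptyset=\infty$, the functional breakdown point is
\[
\mathcal{E}^*_{k,q}(f_{\hat\theta},Z)
=\min\left\{\frac mn \;\middle|\; \sup_{\Zm}C_{k,q}\bigl(f_{\hat\theta(\Zm)}\bigr)=\infty\right\}.
\]
\end{definition}

\subsection{Main theorem}
\label{subsec:main}

The following is Theorem~3 of \citet{okuno}, with an explicit bound.

\begin{theorem}
\label{theo:main}
For every $m\le n-h$ and every $\Zm$,
\begin{equation}
\lambda C_{k,q}\bigl(f_{\hat\theta(\Zm)}\bigr)
\le B_m:=\max_{S\subset Z,\ |S|=n-m}\cL^*(S)<\infty .
\label{eq:bound}
\end{equation}
In particular, $\mathcal{E}^*_{k,q}(f_{\hat\theta},Z)\ge(n-h+1)/n$.
\end{theorem}

The proof is in Supplement~\ref{supp:main}. It applies unchanged to any nonnegative loss that cannot increase when samples are added, for example the $h$th smallest squared residual. If $\hat\theta$ is optimal only up to a fixed error $\varepsilon>0$, it gives the bound $B_m+\varepsilon$, so exact minimizers are not needed either.

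\subsection{Comparison with the original proof}
\label{subsec:comparison}

The original proof chooses $\theta_0\in\Theta$ and rewrites the trimmed loss at $\theta_0$ as a minimum over index sets. It bounds this minimum by the sum over the unreplaced samples, and then enlarges the sum to reach
\[
M_0=\frac1{2n}\|r(\theta_0;Z)\|_2^2+\lambda C_{k,q}(f_{\theta_0}).
\]
A second chain of three inequalities transfers the bound $M_0$ to the estimator. Both proofs rest on the survival of $h$ clean samples. Ours uses this fact once, as monotonicity, and obtains uniformity from the finiteness of the number of subsamples.

Nothing is lost quantitatively. For $S\subset Z$ with $|S|\ge h$ we have $\cL^*(S)\le\cL(\theta_0;S)\le M_0$, so $B_m\le M_0$ for every choice of $\theta_0$. Moreover, \eqref{eq:bound} is tight in the following sense.

\begin{proposition}
\label{prop:tight}
Let $1\le h<n$, $m=n-h$, and $(k,q)=(1,2)$. There are a model and a dataset $Z$ such that, for every $\lambda>0$,
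\[
\sup_{\Zm}\lambda C_{k,q}\bigl(f_{\hat\theta(\Zm)}\bigr)\ge\frac{B_m}{1+2n\lambda}>0 .
\]
Hence $B_m$ in \eqref{eq:bound} cannot be replaced by $cB_m$ with a universal constant $c<1$.
\end{proposition}

The example is given in Supplement~\ref{supp:tight}.

\section{Stochastic Optimization Algorithm}

This section treats the other theorem of \citet{okuno}, and is not needed for Theorem~\ref{theo:main}. Section~\ref{subsec:SGSD} recalls their algorithm, and Section~\ref{subsec:convergence} states its guarantee.

\subsection{Augmented loss and SGSD}
\label{subsec:SGSD}

Fix a dataset of size $n$ with residual vector $r(\theta)$, and let $z=(\theta,\xi)\in\R^p\times\R^n$. The algorithm works with an augmented loss based on \citet{yagishita},
\[
F(z)=\frac1n\|r(\theta)-\xi\|_2^2+T_h(\xi)+\lambda C_{k,q}(f_\theta)\ge0 .
\]
Write $F(z)=U(z)-V(\xi)$, where
\[
U(z)=\frac1n\bigl(\|r(\theta)-\xi\|_2^2+\|\xi\|_2^2\bigr)+\lambda C_{k,q}(f_\theta),
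\qquad
V(\xi)=\max_{|I|=n-h}\frac1n\sum_{i\in I}\xi_i^2 .
\]
The function $V$ is convex, and $r$ and $U$ are assumed differentiable. From a fixed $z_0$, stochastic gradient--supergradient descent (SGSD) generates $z_t=(\theta_t,\xi_t)$ by
\[
z_{t+1}=z_t-\omega_tG_t,\qquad G_t=u_t-(0,v_t).
\]
Here $u_t$ is a random estimate of $\nabla U(z_t)$, and $v_t\in\partial V(\xi_t)$ is a subgradient chosen as a measurable function of $\xi_t$. Put $g_t=\nabla U(z_t)-(0,v_t)$. Progress is measured by
\[
\mathsf{C}(z)=\inf_{v\in\partial V(\xi)}\|\nabla U(z)-(0,v)\|_2 .
\]

\subsection{Convergence analysis}
\label{subsec:convergence}

\begin{assumption}
\label{assume}
There are constants $L,\mu_1,\mu_2>0$ such that:
\begin{enumerate}[(a)]
\item $\nabla U$ is $L$-Lipschitz on a convex set $D$ that almost surely contains all iterates;
\item $\E[u_t\mid z_0,\ldots,z_t]=\nabla U(z_t)$ for all $t$;
\item $\E\|G_t\|_2^2\le\mu_1+\mu_2\E\|g_t\|_2^2$ for all $t$.
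\end{enumerate}
\end{assumption}

Taking $D=\R^p\times\R^n$ gives Assumption~1 of \citet{okuno}. We allow smaller sets because the global condition forces $r$ to be affine. Indeed, with $r'$ the Jacobian of $r$, the difference $\nabla_\theta U(\theta,\xi)-\nabla_\theta U(\eta,\xi)$ is affine in $\xi$ with linear part $-\frac2n\{r'(\theta)-r'(\eta)\}^\top$. The global condition bounds this difference by $L\|\theta-\eta\|_2$ for all $\xi$, so $r'(\theta)=r'(\eta)$. For a nonlinear network, (a) is thus a hypothesis on the region that the iterates visit, and we do not verify it here.

\begin{theorem}[\citealp{okuno}, Theorem~4]
\label{theo:SGSD}
Suppose that Assumption~\ref{assume} holds and that $0<\omega_t<2/(L\mu_2)$ for $t=0,\ldots,T$. Put $a_t=2\omega_t-L\mu_2\omega_t^2>0$, and draw $\tau\in\{0,\ldots,T\}$ independently of the iterates, with $\mathbb{P}(\tau=t)$ proportional to $a_t$. Then
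\[
\min_{0\le t\le T}\E[\mathsf{C}(z_t)^2]
\le\E[\mathsf{C}(z_\tau)^2]
\le\frac{2F(z_0)+L\mu_1\sum_{t=0}^T\omega_t^2}{\sum_{t=0}^Ta_t}.
\]
\end{theorem}

The proof is in Supplement~\ref{supp:SGSD}.

\section{Conclusion}

The functional breakdown bound for HOVR follows from the monotonicity of the optimal trimmed loss in the dataset. This removes the reference parameter and the residual estimate from the original proof, and gives a bound that is at least as strong. Like the original, the argument concerns global minimizers, exact or approximate. It says nothing about the robustness of the nearly critical points that SGSD is guaranteed to find.

\clearpage
\appendix
\noindent{\LARGE\bf Supplementary Materials}

\section{Detailed Proofs}

\subsection{Proof of Theorem~\ref{theo:main}}
\label{supp:main}

Let $S$ consist of the $n-m\ge h$ unreplaced samples. Adding numbers to a list cannot increase the sum of its $h$ smallest entries. Since $\hat\theta(\Zm)$ is a minimizer and $T_h\ge0$, it follows that
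\[
\lambda C_{k,q}\bigl(f_{\hat\theta(\Zm)}\bigr)\le\cL^*(\Zm)\le\cL^*(S).
\]
There are only finitely many $S\subset Z$. \qed

\subsection{Proof of Proposition~\ref{prop:tight}}
\label{supp:tight}

Take $\Omega=[0,1]$ and $f_\theta(x)=\theta x$ with $\theta\in\R$, so that $C_{1,2}(f_\theta)=\theta^2$. Let $Z$ consist of the sample $(0,1)$ and $n-1$ copies of $(0,0)$. A subsample of size $h$ has optimal loss $1/(2n)$ if it contains $(0,1)$, and $0$ otherwise. Thus $B_m=1/(2n)$.

Replace one copy of $(0,0)$ by $(1,Y)$, and $m-1$ further copies by $(0,1)$. The squared residuals are now $h-1$ zeros, $m$ ones, and $(Y-\theta)^2$. With $\kappa=2n\lambda$, this gives
\[
2n\,\cL(\theta;\Zm)=\min\bigl\{1+\kappa\theta^2,\ (Y-\theta)^2+\kappa\theta^2\bigr\}.
\]
The first expression is at least $1$. The second has the unique minimizer $\theta_Y=Y/(1+\kappa)$, with value $s=\kappa Y^2/(1+\kappa)$. Hence $\hat\theta(\Zm)=\theta_Y$ whenever $s<1$, and then $\lambda\theta_Y^2=sB_m/(1+\kappa)$. Choosing $Y$ so that $s\uparrow1$ proves the inequality, and letting $\lambda\downarrow0$ proves the last assertion. \qed

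\subsection{Proof of Theorem~\ref{theo:SGSD}}
\label{supp:SGSD}

We first check integrability. Let $0\ne v\in\partial V(\xi)$ and $s=1+\|\xi\|_2$. The subgradient inequality and $0\le V\le\|\cdot\|_2^2/n$ give $s\|v\|_2\le V(\xi+sv/\|v\|_2)\le4s^2/n$. Together with (a), this bounds $\|g_t\|_2$ by a constant multiple of $1+\|z_t\|_2$. By (c) and induction on $t$, all of $z_t$, $g_t$, and $G_t$ are square integrable.

The function $z\mapsto U(z)-V(\xi_t)-\langle v_t,\xi-\xi_t\rangle$ lies above $F$ and agrees with it at $z_t$. Its gradient is $L$-Lipschitz on $D$ and equals $g_t$ at $z_t$. Integrating this gradient along the segment from $z_t$ to $z_{t+1}$ yields
\[
0\le F(z_{t+1})\le F(z_t)-\omega_t\langle g_t,G_t\rangle+\frac{L\omega_t^2}{2}\|G_t\|_2^2 .
\]
In particular, every $F(z_t)$ is integrable. By (b), $\E\langle g_t,G_t\rangle=\E\|g_t\|_2^2$. Taking expectations, and using (c) and $\mathsf{C}(z_t)\le\|g_t\|_2$, we obtain
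\[
a_t\,\E[\mathsf{C}(z_t)^2]\le 2\,\E F(z_t)-2\,\E F(z_{t+1})+L\mu_1\omega_t^2 .
\]
Sum over $t=0,\ldots,T$, use $F(z_{T+1})\ge0$, and divide by $\sum_ta_t$. The left-hand side becomes $\E[\mathsf{C}(z_\tau)^2]$. This is a weighted average of the numbers $\E[\mathsf{C}(z_t)^2]$, and so it is at least their minimum. \qed

\end{document}
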